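# Exact Density-Peaks Clustering in Density-Sensitive Time: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-Peaks Clustering (DPC) counts the neighbors of every point and then links each point to its nearest denser point. For $n$ points in $\mathbb R^d$ with average local density $\rho_{avg}$, Amagata and Hara gave an exact algorithm that runs in $O(n(n^{1-1/d}+\rho_{avg}))$ time under two assumptions on the data.

We give a deterministic exact algorithm, Cut-DPC, that needs neither assumption. For fixed $d\ge2$ and $\varepsilon>0$, it runs in time
$$O\big(n\log n+n\rho_{avg}^{\,1-2/(d+1)}+n\lambda^{1-2/(\lceil d/2\rceil+1)+\varepsilon}\big).$$
Here $\lambda$ counts the scales at which long dependent distances occur. It is at most $n$, and at most logarithmic in the ratio of the diameter to the cutoff distance. The time is therefore $O(n^{2-2/(d+1)})$ on every input, and $O(n\log n)$ when $\rho_{avg}$ is bounded and that ratio is polynomial.

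We also show that the first term is necessary. Lowering the exponent of $\rho_{avg}$ would lower the exponent of Hopcroft's problem. For even $d\ge4$, lowering the exponent of $\lambda$ would do the same for offline halfspace emptiness.

## 1 Introduction

Let $P$ be a set of $n$ points in $\mathbb R^d$, where $d\ge 2$ is fixed. This paper asks how much time is needed to cluster $P$ exactly by the density-peaks rule of Rodriguez and Laio [20].

**DPC framework.** The *local density* $\rho_i$ of $p_i$ counts the points closer to it than a cutoff $d_{cut}$. Its *dependent point* is the nearest denser point, and the distance $\delta_i$ to that point is its *dependent distance*. Points with small $\rho_i$ are noise, and the remaining points with large $\delta_i$ are cluster centers. Every other point inherits the label of its dependent point.

**Motivation.** The algorithm Ex-DPC of Amagata and Hara [5] takes $O(n(n^{1-1/d}+\rho_{avg}))$ time. The analysis assumes that each cutoff ball holds about as many points as its bounding cube, and that most points have $\delta_i\le d_{cut}$. The bound is quadratic for dense data, and it is $n^{2-1/d}$ even for very sparse data.

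General geometric tools do better. Throughout the paper we write
$$\theta=1-\frac2{d+1},\qquad \varphi=1-\frac2{\lceil d/2\rceil+1}<\theta .$$
The best bound we can assemble from published tools is $O(n\rho_{avg}^{\theta+\varepsilon}+n^{1+\varphi+\varepsilon})$; see §2.3. Even for sparse data, its exponent is at least $4/3$ when $d\ge3$, and it tends to $2$ as $d$ grows.

*Table 1. Worst-case sequential time for fixed $d$.*

| Algorithm | Local densities | Dependent points |
|---|---|---|
| Scan [20] | $O(n^2)$ | $O(n^2)$ |
| Ex-DPC [5], under its assumptions | $O(n^{2-1/d}+n\rho_{avg})$ | $O(n^{2-1/d}+n\rho_{avg})$ |
| Huang, Yu and Shun [17] | as Ex-DPC | $O(n^2)$ |
| A grid with [1, 2, 4] | $O(n\log n+n\rho_{avg}^{\theta+\varepsilon})$, expected | $O(n^{1+\varphi+\varepsilon})$ |
| **Cut-DPC** | $O(n\log n+n\rho_{avg}^{\theta})$ | $O(n\log n+n(\rho_{avg}+\lambda)^{\varphi+\varepsilon})$ |

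**Contributions.**

- *Cut-DPC (§3).* We solve DPC exactly and deterministically in $O(n\log n+n\rho_{avg}^\theta+n\lambda^{\varphi+\varepsilon})$ time (Theorem 1). This is polynomially below the bound of [5] on every input. Compared with the assembled bound, it replaces the factor $n^{\varphi+\varepsilon}$ by $\lambda^{\varphi+\varepsilon}$, and it removes the $\varepsilon$ from the density term. We have $\lambda=O(\log n)$ whenever $\operatorname{diam}(P)/d_{cut}$ is polynomial in $n$.
- *Lower bounds (§4).* We give a lower bound for each of the three terms (Theorem 2). The first is unconditional, and the other two are reductions. The reduction for $\rho_{avg}$ covers every polynomial density range and applies even if only the noise labels are requested.

Definitions and earlier work appear in §2, and §5 lists what remains open.

## 2 Preliminary

### 2.1 Problem Definition

The input is a set $P=\{p_1,\dots,p_n\}$ of distinct points, with thresholds $d_{cut}$, $\rho_{min}$ and $\delta_{min}$. We do not assume general position.

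**Definition 1 (Local density).** Let $\rho_i=|\{j:\|p_i-p_j\|<d_{cut}\}|$ and $\rho_{avg}=\frac1n\sum_i\rho_i$. Note that $\rho_i\ge1$.

As in [5, 17], ties between densities are broken. We write $p_j\succ p_i$ if $\rho_j>\rho_i$, or if $\rho_j=\rho_i$ and $j<i$. Our algorithm works equally for any other tie-breaking order.

**Definition 2 (Dependent point and distance).** The dependent point $q_i$ is a nearest point to $p_i$ among those $p_j\succ p_i$, and $\delta_i=\|p_i-q_i\|$. The highest point has $\delta_i=\infty$.

**Definition 3 (Clustering).** A point is noise if $\rho_i<\rho_{min}$. A non-noise point is a center if $\delta_i\ge\delta_{min}$. Otherwise it belongs to the cluster of $q_i$.

**Definition 4 (Number of scales).** Let $\lambda$ be the number of distinct values of $\lfloor\log_2(\delta_i/d_{cut})\rfloor$ over the points with $d_{cut}\le\delta_i<\infty$.

Thus $\lambda\le n$ and $\lambda\le1+\log_2\max\{1,\operatorname{diam}(P)/d_{cut}\}$. The algorithm is not given $\lambda$ or $\rho_{avg}$.

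The task is to output all $\rho_i$, all $q_i$, and the clustering. We use the real RAM with exact arithmetic and comparisons and no floor function on reals. Hidden constants depend on $d$ and $\varepsilon$.

### 2.2 Known Tools

**Fact 1 (Real algebraic geometry [7]).**

(a) A fixed first-order property of $O(1)$ reals can be tested in $O(1)$ time. A set defined by a fixed formula with real parameters has $O(1)$ connected components. These components are defined by finitely many fixed formulas in the same parameters.

(b) On a $j$-dimensional variety of bounded degree in $\mathbb R^d$, any $s$ polynomials of bounded degree have $O(s^j)$ sign vectors.

(c) Any $M$ polynomials of degree at most $D$ in $v$ variables have $(O(MD))^v$ sign vectors. First-order sentences over the reals with integer coefficients are decidable in doubly exponential time.

**Fact 2 (Sampling [16, 19]).** Let $H$ be a finite set of objects, each described by $O(1)$ reals. Let the ranges be defined by a fixed formula with $O(1)$ real parameters.

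(a) For constant $\eta>0$, an *$\eta$-approximation* of constant size can be computed deterministically in $O(|H|)$ time. This is a set $A\subseteq H$ such that the fractions of $A$ and of $H$ in any range differ by at most $\eta$.

(b) There is a constant $c$, depending only on the formula, with the following property for every $b\ge2$. With probability at least $1/2$, a sample of $\lceil cb\log b\rceil$ independent uniform draws hits every range that contains more than a $1/(2b)$ fraction of the set.

**Fact 3 (Many chambers [6]).** Fix $k\ge2$. In an arrangement of $s\ge2$ hyperplanes in $\mathbb R^k$, any $t$ full-dimensional chambers have $O(t^{1/2}s^{k/2}\log^ks)$ faces in total.

**Fact 4 (Well-separated pairs [9]).** In $O(n\log n)$ time one can build a binary tree with leaf set $P$, together with $O(n)$ pairs $\{A,B\}$ of nodes. Identify each node with its set of leaves. Then every pair satisfies $\operatorname{dist}(A,B)\ge2\max\{\operatorname{diam}A,\operatorname{diam}B\}$, and any two points of $P$ are separated by exactly one pair.

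**Fact 5 (Batched nearest neighbors [2]).** Given $u$ sites and at most $u$ queries in $\mathbb R^d$, a nearest site for every query can be found deterministically in $O(u^{1+\varphi+\varepsilon})$ time.

For $d=2$, Fact 5 follows from Voronoi diagrams. For $d\ge3$, the structure of [2] has preprocessing time $O(M^{1+\varepsilon})$ and query time $O(uM^{-1/\lceil d/2\rceil}\log^{O(1)}u)$, and we take $M=u^{1+\varphi}$.

### 2.3 Related Work

**Density-peaks clustering.** After [5], Huang, Yu and Shun [17] obtained exact parallel algorithms with $O(\log n\log\log n)$ span. Their best dependent point computation takes $O(n\log n)$ work on average under distributional assumptions, and $O(n^2)$ work in the worst case.

**Range searching.** Polynomial partitioning [1, 4] counts $m$ points in $m$ congruent balls in $O(m^{1+\theta+\varepsilon})$ expected time. In the plane, $O(m^{4/3})$ time is known [11, 21], so our density computation adds little when $d=2$. Applying Fact 5 to dyadic pieces of the density order gives all dependent points in $O(n^{1+\varphi+\varepsilon})$ time.

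**Techniques we borrow.**

- Grids are standard for DBSCAN [13, 15], and one also appears in [5]. Chan's planar distance selection bound [10] depends on the number of close pairs in the same way as our density term.
- In §3.1 we adapt Chazelle's hierarchical cuttings [12], including the distinction between rich and poor cells, to lifted spheres as in [3]. The additional step we need is Lemma 3.
- In §3.2 we use Matoušek's recursion [18] and the decision-tree method of Chan and Zheng [11], which goes back to Fredman. Wang [22] also applies that method to point location in cuttings.
- In §3.3 we start from the all-nearest-neighbors argument of [9].
- Replacing halfspaces by very large balls is used in [14], and Gan and Tao [15] relate DBSCAN to Hopcroft's problem.

## 3 Cut-DPC

In this section we rescale so that $d_{cut}=1$. Cut-DPC first computes the densities by solving counting problems between nearby grid boxes. It then restricts each dependent point search to a few candidate sets and answers these searches in batches.

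### 3.1 Data Structure

The counting problems use a tree of cells. The cells at depth $j$ must number $O(b^{jd})$, where $b$ is the factor by which the number of crossing spheres falls at each level. We cannot afford to lose a constant factor per level.

**Cells.** Lift $x\in\mathbb R^d$ to $\hat x=(x,\|x\|^2)$. For $Q\subseteq\mathbb R^{d+1}$, put $Q^\downarrow=\{x:\hat x\in Q\}$. Each sphere $h$ equals $\hat h^\downarrow$ for a hyperplane $\hat h$, whose two sides correspond to the inside and the outside of $h$.

A *cell of rank $k$* is a connected component $\Delta$ of $\sigma^\downarrow$, where $\sigma$ is a bounded, relatively open $k$-simplex stored with the cell. The cell is *solid* if $k=d+1$, and it is then open in $\mathbb R^d$. Cells of rank at most $1$ are single points. By Fact 1(a), each geometric test below on $O(1)$ cells, spheres and points takes constant time.

A sphere *crosses* $\Delta$ if it meets $\Delta$ without containing it. Since $\Delta$ is connected, an uncrossed cell lies entirely inside, on, or outside the sphere.

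An ordered $d$-tuple of distinct spheres is a *vertex tuple* of $\Delta$ if its intersection is finite and meets $\Delta$. A finite intersection of spheres has at most two points.

To *dissect* an open $k$-polytope is to choose pairwise disjoint open $k$-simplices inside it whose closures cover it. A pulling triangulation is a dissection that uses only vertices of the polytope and has at most one simplex per flag of faces.

**Lemma 1.** *Let $s\ge2$ hyperplanes cut a $k$-simplex $\sigma\subset\mathbb R^k$ into chambers, where $k\ge2$. Any $t$ of these chambers can be dissected into $O(t^{1/2}s^{k/2}\log^ks)$ simplices in total. The simplices are spanned by vertices of the arrangement of the hyperplanes and the facets of $\sigma$.*

*Proof.* Translate all the hyperplanes, including those of the facets, by small generic amounts. Each chosen chamber becomes a bounded simple polytope, which has $k!$ flags per vertex. By Fact 3, pulling triangulations of these polytopes have the stated total size.

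Let the translations tend to zero along a sequence on which the triangulations are combinatorially the same. Each vertex is defined by $k$ hyperplanes with independent normals, so it converges to a vertex of the original arrangement. The limit simplices have disjoint interiors, lie in the closed chambers, and cover them. Discarding the degenerate ones leaves the required dissections. ∎

Let $\Delta$ be solid and let $R$ be a set of spheres. A *region* is a component of $\Delta\setminus\bigcup R$. A *wall* on $h\in R$ is a component of $(h\cap\Delta)\setminus\bigcup(R\setminus\{h\})$.

**Lemma 2.** *If $|R|\le s$ and $R$ contains no vertex tuple of $\Delta$, then there are $O(s^{d-1})$ regions and $O(s^{d-1})$ walls.*

*Proof.* Call $\mathbb R^d$ the $d$-carrier. For $1\le j<d$, a $j$-carrier is a $j$-dimensional sphere that is the intersection of $d-j$ members of $R$. Let $f_j$ be the maximum number of components of $(M\cap\Delta)\setminus\bigcup R'$, where $M$ is a $j$-carrier and no member of $R'\subseteq R$ contains $M$.

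The set $M\cap\Delta$ is a union of components of $M\cap\sigma^\downarrow$, so it has $O(1)$ components. If $j=1$, a member of $R'$ meeting $M\cap\Delta$ would complete a vertex tuple. Hence $f_1=O(1)$.

For $j\ge2$, remove the spheres $h\in R'$ one at a time. The number of components does not grow if $h\cap M$ is empty, is a point, or lies in a sphere already removed. Otherwise $h\cap M$ is a $(j-1)$-carrier, and we are deleting from a manifold a relatively closed hypersurface with at most $f_{j-1}$ components. Each of them adds at most one component.

Thus $f_j\le O(1)+sf_{j-1}$, which gives $f_j=O(s^{j-1})$. There are at most $f_d$ regions and $sf_{d-1}$ walls. ∎

**Lemma 3.** *Let $\Delta$ be a cell of rank $k\ge2$, and let $R$ be a set of at most $s$ spheres, $s\ge 2$. Then $\Delta$ is a union of cells of rank at most $k$, none crossed by a member of $R$, with the following properties.*

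1. *Their number is bounded by a function of $s$, and those of rank $k$ are pairwise disjoint.*
2. *If $k\le d$, or if $R$ contains no vertex tuple of $\Delta$, then $O(s^{d-\gamma})$ of them have rank $k$, where $\gamma=1/(4d+5)$.*

*For constant $s$, these cells can be found in constant time.*

*Proof.* Work in the affine hull of the simplex $\sigma$ of $\Delta$. Consider the arrangement of the facets of $\sigma$ and those hyperplanes $\hat h$, $h\in R$, that cut $\sigma$. Let $V$ be its set of vertices in the closure of $\sigma$. Let $G$ be the set of all hyperplanes spanned by points of $V$. It includes every hyperplane of that arrangement.

*Cells of lower rank.* Triangulate the arrangement of $G$ within the closure of $\sigma$. For each relatively open simplex $\tau\subseteq\sigma$ of dimension less than $k$, keep the components of $\tau^\downarrow$ that meet $\Delta$. These lie in $\Delta$ and are uncrossed. They cover every point of $\Delta$ whose lift lies on a hyperplane of $G$. It remains to cover the other points by cells of rank $k$.

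*The basic construction.* Dissect by Lemma 1 every chamber that contains the lift of a point of $\Delta$. For each resulting simplex $\tau$, keep the $O(1)$ components of $\tau^\downarrow$ that meet $\Delta$. The boundaries of these simplices lie in $\bigcup G$, so the remaining points are covered. This proves property 1.

If $k\le d$, then $\Delta$ lies in a sphere or a hyperplane of $\mathbb R^d$. By Fact 1(b), only $O(s^{d-1})$ chambers are used. They yield $O(s^{d-1/2}\log^ds)$ cells, as property 2 requires.

*Solid cells without vertex tuples.* For a region $U$, let $R_U$ be the set of spheres that carry a wall meeting $\partial U$. Near any point of a wall, the complement of $\bigcup R$ has two sides. The regions on these sides are locally constant along the wall, so each wall borders at most two regions. Lemma 2 then gives
$$\sum_U(1+|R_U|)=O(s^{d-1}).\tag{1}$$

Put $t=s^{1/(2d+2)}$. Call $U$ *light* if $|R_U|\le t$, and *heavy* otherwise. For heavy $U$, let $Q_U$ be the chamber containing its lift. For light $U$, let $Q_U$ be the intersection of $\sigma$ with those open sides of the hyperplanes $\hat h$, $h\in R_U$, that contain its lift.

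We claim that $U$ is a component of $Q_U^\downarrow$. This is immediate for heavy $U$. For light $U$, let $U'$ be the component containing $U$. It is open, lies in $\Delta$, and avoids every sphere of $R_U$.

Suppose that $U'\ne U$. Then $U'$ contains a point of $\partial U$, which lies on some $h\in R$. Hence $U'$ contains a point $y\notin\bigcup R$ on the side of $h$ opposite to $U$. Pairwise intersections of spheres have codimension at least two, so some path in $U'$ from $U$ to $y$ avoids all of them. The first point of this path outside $U$ belongs to $\partial U$ and to exactly one sphere. That sphere is in $R_U$, a contradiction. The claim follows.

Now dissect each $Q_U$. For each of its simplices $\tau$, keep the components of $\tau^\downarrow$ that meet $U$. By the claim, they lie in $U$. The kept cells are therefore uncrossed and pairwise disjoint, and they cover the remaining points.

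A light $Q_U$ has $O(t)$ facets and hence $O(t^{d+1})$ flags. By (1), there are $O(s^{d-1}/t)$ heavy regions, and we dissect their chambers together by Lemma 1. Each simplex contributes $O(1)$ cells, even when several regions share its chamber. The number of solid cells is thus
$$O\big(s^{d-1}t^{d+1}+s^dt^{-1/2}\log^{d+1}s\big)=O(s^{d-\gamma}).$$

Finally, all cells of rank $k$ have simplices spanned by $V$. For constant $s$, exhaustive search with Fact 1(a) finds a smallest valid family in constant time. ∎

**Lemma 4.** *There is a constant $b\ge2$ such that the following holds. Given a box, at most $m$ distinct spheres, and $\ell$ with $b^\ell=O(m)$, a tree of cells with levels $0,\dots,\ell$ can be built deterministically in $O(mb^{\ell(d-1)})$ time so that:*

- *the root contains the box, and each inner node is the union of its $O(1)$ children;*
- *level $j$ has $O(b^{jd})$ nodes;*
- *each node at level $j$ stores the list of spheres crossing it, and this list has length at most $m/b^j$.*

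*Proof.* Take $c$ from Fact 2(b) for the ranges "spheres crossing a given cell", and put $s=\lceil cb\log b\rceil$. Choose $b$ so large that the bound in property 2 of Lemma 3 is at most $b^d/2$. Put $\eta=\min\{1/(2b),1/(4ds^d)\}$.

*Construction.* For the root, take an open simplex containing the lifted box, and take the component that contains the box. Now consider a node $\Delta$ at level $j$ with list $H$. If $|H|\le m/b^{j+1}$, its only child is a copy of itself.

Otherwise, compute an $\eta$-approximation $A$ of $H$ for two kinds of ranges:

- the spheres crossing a given cell;
- the spheres that complete $d-1$ given spheres to a vertex tuple of $\Delta$.

Call $R\subseteq A$ a *net* if $|R|\le s$ and every cell crossed by more than $|A|/(2b)$ members of $A$ is crossed by a member of $R$. Nets exist by Fact 2(b). By exhaustive search, choose a net, preferring one with no vertex tuple of $\Delta$. Call $\Delta$ *rich* if it is solid and every net contains a vertex tuple.

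The children of $\Delta$ are given by Lemma 3. Each is crossed by at most $(1/(2b)+\eta)|H|\le m/b^{j+1}$ spheres. Processing the node takes $O(1+|H|)$ time.

*Rich nodes.* Suppose that $\Delta$ is rich. Then $s$ random draws from $A$ contain a vertex tuple with probability at least $1/2$. By the union bound, at least a $1/(2s^d)$ fraction of $A^d$ consists of vertex tuples.

Replace $A$ by $H$ in one coordinate at a time. Each replacement changes this fraction by at most $\eta$. So $\Delta$ has at least $(m/b^{j+1})^d/(4s^d)$ vertex tuples.

The solid cells of one level are pairwise disjoint, so each tuple is counted in at most two of them. Therefore level $j$ has $O(b^{jd})$ rich nodes.

*Size and time.* Let $N_j^k$ be the number of nodes of rank $k$ at level $j$. For a constant $C$,
$$N_{j+1}^k\le \frac{b^d}2N_j^k+C\Big(b^{jd}+\sum_{k'>k}N_j^{k'}\Big).$$
Downward induction on $k$ gives $N_j^k=O(b^{jd})$. The total time is $\sum_{j\le\ell}O(b^{jd}(1+m/b^j))=O(mb^{\ell(d-1)})$. ∎

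### 3.2 Local Density Computation

A *counting instance of size $m$* consists of sets $X,Y\subset\mathbb R^d$ with at most $m$ points each. For every point of either set, we must count the points of the other set at distance less than $1$. The two sets play symmetric roles.

**Splitting.** Suppose that $|X|\le x$, $|Y|\le y$ and $1\le r\le2y$. An *$r$-split* consists of the following steps.

1. Build the tree of Lemma 4 for the unit spheres around $Y$ and a box containing $X$. Use the least $\ell$ with $b^\ell\ge r$.
2. Assign each point of $X$ to a leaf containing it, by walking down the tree.
3. For each node, take the spheres that are in its parent's list but not in its own. At the root, take all spheres absent from its list. Test which of these enclose the node.
4. Count the pairs certified in step 3. An upward pass counts the points assigned below each node, and a downward pass accumulates the numbers of enclosing spheres.
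5. Divide the points at each leaf into groups of at most $\lceil x/r^d\rceil$. Pair each group with the centers of the spheres in the leaf's list.

A sphere absent from a leaf's list drops out at exactly one node on the path to that leaf. So every pair is either decided once or passed to exactly one subproblem. This holds for *any* assignment of points to leaves that contain them.

The split creates $O(r^d)$ subproblems, with sides of size at most $\lceil x/r^d\rceil$ and $y/r$. Step 2 costs $O(1+\log r)$ per point. The other steps cost $O(x+yr^{d-1})$.

**Lemma 5.** *For $2\le z\le m$, a counting instance of size $m$ reduces in $O(m^{1+\theta}z^{-\theta}\log m)$ time to $O((m/z)^{1+\theta})$ instances of size $z$.*

*Proof.* Let $r=(2m/z)^{1/(d+1)}$. An $r$-split gives $O(r^d)$ subproblems with sides at most $2m/r^d$ and $m/r$. Apply an $r$-split to each of them with the roles exchanged. We obtain $O(r^{2d})$ instances with both sides at most $2m/r^{d+1}=z$. The total time is $O(mr^{d-1}\log m)$. ∎

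**Lemma 6.** *A counting instance of size $m$ can be solved deterministically in $O(m^{1+\theta})$ time.*

*Proof.* We give a base algorithm whose only excess cost is point location. We then remove that cost by guessing the locations, following the method of [11].

*Base algorithm.* For an instance of size $z$, let $r=z^{1/(d+1)}$. An $r$-split gives $O(r^d)$ subproblems with sides at most $2r$ and $r^d$. Apply a $4r$-split to each with the roles exchanged. All leaf lists are then empty, so the instance is solved.

Apart from step 2, this takes $O(r^{2d})=O(z^{1+\theta})$ time. Step 2 locates $O(z^{1+\theta})$ points in total, so the whole run takes $O(z^2)$ time.

Call the sequence of leaves found in step 2 the *transcript*. Given a guessed transcript, we can replace each location by a constant-time test that the point lies in the guessed leaf. We abort if a test fails or the guess is malformed. This *replay* takes $O(z^{1+\theta})$ time. It succeeds on the true transcript, and its output is correct whenever it succeeds.

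*Reducing the size.* A *round* applies Lemma 5 to replace the current size $u$ by $\lceil\log^3u\rceil$. Since $\theta\ge1/3$, a round costs $O(u^{1+\theta})$ per instance. Any constant number of rounds thus costs $O(m^{1+\theta})$ overall. If the size falls below a suitable constant, we finish by brute force.

Five rounds leave $O((m/N)^{1+\theta})$ instances of size $N=O((\log^{(5)}m)^3)$, where $\log^{(5)}$ is the five-fold iterated logarithm. It suffices to solve each of them in $O(N^{1+\theta})$ time after a shared precomputation.

Fix one such instance, and pad both sides to $N$ distinct points with unused points. Two more rounds produce $O((N/z)^{1+\theta})$ small instances of size $z=O((\log\log N)^3)$. Each is specified by two lists of at most $z$ indices.

*Profiles.* The *profile* of the size-$N$ instance maps every possible pair of such index lists to its transcript. For fixed lists, the base algorithm is a computation tree of depth $O(z^2)$. It therefore has at most $L=2^{O(z^2)}=N^{o(1)}$ possible transcripts. Its run is determined by the signs of $2^{O(z^2)}$ integer polynomials of degree $2^{O(z^2)}$.

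There are at most $(N+1)^{2z}$ pairs of lists, and there are $2dN$ real variables. By Fact 1(c), the number $\Pi$ of realizable profiles satisfies
$$\log\Pi=O\big(N(z\log N+z^2)\big)=N^{1+o(1)}.$$

*Guessing.* Maintain a set $S$ of profiles, initially all realizable ones. For each small instance in turn, guess the transcript predicted by the largest number of profiles in $S$, and replay it. If the replay aborts, delete those profiles from $S$ and run the base algorithm.

The true profile is never deleted, and each abort deletes at least a $1/L$ fraction of $S$. So there are at most $L\ln\Pi=N^{1+o(1)}$ aborts, each costing $O(z^2)$. The replays cost $O(N^{1+\theta})$ in total.

*Precomputation.* For every set $S$ and every pair of lists, tabulate the guess and a pointer to the updated set. With a trie on the lists, a lookup takes $O(z)$ time. The table depends only on $N$. By Fact 1(c), it can be built in time at most triply exponential in $N$, which is $O(m)$. ∎

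**Grid.** In each coordinate, sort $P$ and cover it greedily with half-open intervals of length $1/d$. Each interval starts at the first uncovered value, and the intervals are numbered in order. A *box* is a nonempty set of points that have the same $d$ interval numbers.

Two boxes, possibly equal, are *adjacent* if their numbers differ by at most $4d+1$ in every coordinate. Cut-DPC applies Lemma 6 to every ordered pair $(X,Y)$ of adjacent boxes and adds up the counts for the points of $X$.

**Lemma 7.** *All local densities are computed in time*
$$O\Big(n\log n+\sum_i\rho_i^\theta\Big)=O(n\log n+n\rho_{avg}^\theta).$$
*Moreover, $O(n\rho_{avg})$ ordered pairs of points are at distance less than $4$.*

*Proof.* Consecutive intervals start at least $1/d$ apart, so points at distance less than $4$ lie in adjacent boxes. In particular, the counts are correct. Each box has $O(1)$ adjacent boxes, and sorting and binary search find all of them in $O(n\log n)$ time.

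A box $c$ with $n_c$ points has diameter at most $1/\sqrt d<1$. Hence each of its points has $\rho_i\ge n_c$. Charge each pair of boxes to the larger one. The counting time is then
$$O\Big(\sum_cn_c^{1+\theta}\Big)=O\Big(\sum_i\rho_i^\theta\Big),$$
and concavity gives $\sum_i\rho_i^\theta\le n\rho_{avg}^\theta$. The same charging bounds the number of pairs at distance less than $4$ by $O(\sum_cn_c^2)=O(n\rho_{avg})$. ∎

### 3.3 Dependent Point Computation

Points with similar dependent distances must be far apart. A given point is therefore a plausible answer for only $O(1)$ searches per scale. We use this to make the nearest neighbor batches small. Assume $n\ge2$, and write $\delta(p)$ for the dependent distance of $p$.

**Candidate sets.** Build the tree and the pairs of Fact 4. For every node $A$, compute its highest point $\operatorname{top}(A)$ under $\succ$. Name the sides of each pair so that $\operatorname{top}(B)\succ\operatorname{top}(A)$.

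The pair creates a *request* $(p,B)$, where $p=\operatorname{top}(A)$. Its *length* is $\|p-\operatorname{top}(B)\|$. For each $p$, keep the requests whose length is at most $3/2$ times that of its shortest request.

**Lemma 8.** *For every point $p$ except the highest, some kept request $(p,B)$ contains its dependent point. The sum $W$ of $|B|$ over all kept requests is at most $n^2$, and $W=O(n(\rho_{avg}+\lambda))$.*

*Proof.* Let $q$ be the dependent point of $p$, and take the pair with $p\in A$ and $q\in B$. Since $\operatorname{diam}A\le\delta(p)/2$, no point of $A$ is higher than $p$. Hence $(p,B)$ is a request, and its length is at most $\delta(p)+\operatorname{diam}B\le\frac32\delta(p)$. Every request of $p$ has length at least $\delta(p)$, so this request is kept.

Any kept request $(p,B')$ has length at most $\frac94\delta(p)$, and $\operatorname{diam}B'$ is at most half that length. So every $x\in B'$ satisfies
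$$\|p-x\|\le\tfrac{27}8\delta(p)<4\delta(p).$$
The sets requested by one point are disjoint, because two points are separated by only one pair. Thus $W$ is at most the number of ordered pairs $(p,x)$ with $\|p-x\|<4\delta(p)<\infty$.

By Lemma 7, $O(n\rho_{avg})$ of these pairs have $\delta(p)<1$.

Now fix $j\ge0$ and consider the points with $\delta(p)\in[2^j,2^{j+1})$. Any two of them are at least $2^j$ apart, since the higher one is a candidate dependent point for the lower one. By packing, $O(1)$ of them lie within $2^{j+3}$ of a given $x$. Each of the $\lambda$ scales that occur therefore contributes $O(n)$ pairs. ∎

**Batched search.** Cut-DPC continues as follows.

1. Compute $K=\lceil W/n\rceil$. Cut the left-to-right leaf order of the tree into *blocks* of $K$ consecutive points. The last block may be shorter.
2. For each kept request $(p,B)$, send the query $p$ to every block that meets $B$.
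3. Sort each block by $\succ$. The points higher than a query form a prefix. Find it by binary search, and write it as a union of aligned dyadic pieces of distinct sizes.
4. Answer the nearest neighbor queries on each piece by Fact 5.
5. For each $p$, return the nearest of the answers it receives.

**Lemma 9.** *Given the densities, all dependent points are computed in $O(n\log n+n(\rho_{avg}+\lambda)^{\varphi+\varepsilon})$ time.*

*Proof.* Every answer for $p$ is higher than $p$. By Lemma 8, one of the searched prefixes contains its dependent point. So the output is correct.

Each $B$ is an interval of the leaf order, so it meets at most $|B|/K+2$ blocks. There are $O(n)$ requests, and step 2 therefore creates $W/K+O(n)=O(n)$ queries. Everything except step 4 takes $O(n\log n)$ time.

Fix a piece size $u\le K$. There are at most $n/u$ pieces of this size, and together they receive $O(n)$ queries. A piece with $k$ queries is handled in $\lceil k/u\rceil$ batches. Hence there are $O(n/u)$ batches, costing $O(nu^{\varphi+\varepsilon})$ in total.

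Summing over the powers of two $u\le K$ gives $O(nK^{\varphi+\varepsilon})$. By Lemma 8, $K=O(\rho_{avg}+\lambda)$. ∎

### 3.4 Analysis

**Theorem 1 (Time complexity of Cut-DPC).** *Fix $d\ge2$ and $\varepsilon>0$. On every input, Cut-DPC computes the exact local densities, dependent points and clusters in deterministic time*
$$O\big(n\log n+n\rho_{avg}^{\,1-2/(d+1)}+n\lambda^{1-2/(\lceil d/2\rceil+1)+\varepsilon}\big).$$

*Proof.* We may decrease $\varepsilon$ so that $\varphi+\varepsilon\le\theta$. Since $\rho_{avg}\ge1$, we have $(\rho_{avg}+\lambda)^{\varphi+\varepsilon}\le\rho_{avg}^\theta+\lambda^{\varphi+\varepsilon}$. Lemmas 7 and 9 now give the bound. One further pass in decreasing order of $\succ$ assigns the labels in $O(n)$ time. ∎

The bounds $\rho_{avg}\le n$ and those on $\lambda$ in §2.1 give the following.

**Corollary 1.** *Exact DPC always takes $O(n^{2-2/(d+1)})$ time. If $\operatorname{diam}(P)/d_{cut}\le n^{O(1)}$, it takes $O(n\log n+n\rho_{avg}^{1-2/(d+1)})$ time.*

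For example, let $d=3$ and let the ratio be polynomial. The time is $O(n\log n+n\sqrt{\rho_{avg}})$, whereas the bound for Ex-DPC is $O(n^{5/3}+n\rho_{avg})$.

**Remark 1.** Lemma 8 uses the fact that $\succ$ is a total order. If equal densities are left tied, we can use one block containing all of $P$ and query every point in it. The $O(n^{2-2/(d+1)})$ bound then still holds.

## 4 Lower Bounds

We compare DPC with two problems on real inputs in $\mathbb R^d$.

- *Hopcroft's problem* asks whether any of $m$ points lies on any of $m$ hyperplanes. The best published exponent is $1+\theta$ [11].
- *Offline halfspace emptiness* asks whether any of $m$ points lies in any of $m$ closed halfspaces. For even $d\ge4$, the best published exponent is $1+\varphi$; see [2].

For both problems, we remove duplicates and scale the points into the unit ball. We describe hyperplanes by unit normals, which costs one square root each.

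The reductions approximate hyperplanes by large spheres, but the precision needed is not known in advance. The next lemma deals with this. Suppose that each of $M\ge2$ *candidates* has a real value $\mu$. A *$\xi$-test* accepts every candidate with $\mu\le0$ and rejects every candidate with $\mu\ge\xi$.

**Lemma 10.** *We can decide whether some candidate has $\mu\le0$ in $O(\log M)$ expected rounds. Each round evaluates one value $\mu$ and runs at most one $\xi$-test, with $0<\xi\le1$.*

*Proof.* Pick a uniformly random surviving candidate and evaluate its value $\mu$. If $\mu\le0$, answer yes. Otherwise run a test with $\xi=\min\{\mu,1\}$ and discard the rejected candidates. Answer no when none survive.

No candidate with a nonpositive value is ever discarded. Every survivor has a smaller value than the chosen candidate, so each round at least halves the expected number of survivors. ∎

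**Theorem 2 (Lower bounds for DPC).** *Fix $d\ge2$.*

*(a) Every algebraic computation tree for DPC takes $\Omega(n\log n)$ steps on some input with $\rho_{avg}=1$ and $\lambda=O(\log n)$.*

*(b) Let $0<\beta\le1$ and $0<\varepsilon<\beta\theta$. Suppose that the noise points can be found in $O(n^{1+\beta\theta-\varepsilon})$ time whenever $\rho_{avg}\le n^\beta$ and $\operatorname{diam}(P)\le4n\,d_{cut}$. Then Hopcroft's problem can be solved in $O(m^{1+\theta-\varepsilon/2}\log m)$ expected time.*

*(c) Let $d\ge4$ be even and let $0<\varepsilon<\varphi$. Suppose that the dependent points can be found in $O(n^{1+\varphi-\varepsilon})$ time whenever $\rho_{avg}=1$, with ties broken by index. Then offline halfspace emptiness can be solved in $O(m^{1+\varphi-\varepsilon}\log m)$ expected time.*

On the inputs in (b), Cut-DPC takes $O(n^{1+\beta\theta})$ time, so the exponents match for every $\beta$.

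*Proof.* **(a)** Place the points on a line, with $d_{cut}=1$ and $\rho_{min}=2$. The inputs on which every point is noise form $n!$ connected components. Each component contains a permutation of $(1,\dots,n)$.

By Ben-Or's component bound [8], the inputs that reach an "all noise" leaf within $T$ steps have $2^{O(T+n)}$ components. Some permutation therefore needs $\Omega(n\log n)$ steps.

**(b)** Put $n=\lceil\sqrt m\rceil$ and $z=\lfloor n^\beta/3\rfloor$. We use the hyperplane counterpart of Lemma 5 [18; 11, §2]. In $O(m^{1+\theta}z^{-\theta}\log m)$ time, it reduces Hopcroft's problem to $O((m/z)^{1+\theta})$ instances with at most $z$ points and $z$ hyperplanes each. Discard the hyperplanes that miss the unit ball.

A candidate is a point in one of these instances. Its value $\mu$ is its distance to the nearest hyperplane of that instance. We now build a $\xi$-test.

Set $D=3/\xi$, $d_{cut}=D$ and $\rho_{min}=2z+1$. For an instance with $g$ hyperplanes, add distinct dummy points until the unit ball holds $2z-g$ points. For each hyperplane $\langle\nu,x\rangle=a$, where $|a|\le1$, add the two points
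$$w^\pm=\big(a\pm(D-\xi/2)\big)\nu .$$
These points lie outside the unit ball and are all distinct.

Let $\|x\|\le1$ and $v=\langle\nu,x\rangle-a$, so that $|v|\le2$. Then
$$\|x-w^\pm\|^2=(D-\xi/2\mp v)^2+y^2\quad\text{for some }0\le y\le1.$$
If $v\ge0$, then $\|x-w^+\|^2\le D^2-3+\xi^2/4+1<D^2$. If $v\le-\xi$, then $\|x-w^+\|>D$. The symmetric statements hold for $w^-$.

Each hyperplane therefore adds at least one to the density of $x$. It adds two if $v=0$, and exactly one if $|v|\ge\xi$. All $2z-g$ points in the unit ball also count toward this density. So a candidate has density at least $2z+1$ if $\mu=0$, and exactly $2z$ if $\mu\ge\xi$. Accepting the non-noise candidates is thus a $\xi$-test.

Each such gadget has at most $3z$ points, all within $D+1$ of the origin. Place up to $\lfloor n/(3z)\rfloor$ gadgets along a line at spacing $4D$. Pad to $n$ points with isolated points at the same spacing. Different gadgets do not affect each other's densities. All densities are at most $n^\beta$, and the diameter is at most $4nD$.

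One test over all instances costs
$$O\Big(\big((m/z)^{1+\theta}z/n+1\big)\,n^{1+\beta\theta-\varepsilon}\Big)=O(m^{1+\theta-\varepsilon/2}).$$
Lemma 10 multiplies this by $O(\log m)$. The initial reduction fits within the same bound because $\varepsilon<\beta\theta$.

**(c)** Call the given points *sites*. The candidates are the halfspaces $\langle\nu_j,x\rangle\ge a_j$. The value of the $j$-th is $\mu_j=a_j-\max_x\langle\nu_j,x\rangle$, where $x$ ranges over the sites.

For a $\xi$-test, add the points $w_j=D_j\nu_j$ with $D_j=4^j/\xi$. Index the sites first, followed by $w_m,\dots,w_1$. Let $d_{cut}$ be the smallest nonzero gap in any coordinate, found by sorting. Every density is then $1$.

For $k>j$, we have $\|w_k-w_j\|\ge3D_j>D_j+1$. So the dependent point $q$ of $w_j$ is a nearest site. Since
$$\|w_j-x\|^2=D_j^2-2D_j\langle\nu_j,x\rangle+\|x\|^2,$$
we obtain
$$\mu_j\le a_j-\langle\nu_j,q\rangle\le\mu_j+\frac1{2D_j}<\mu_j+\xi .$$
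Accepting $j$ when $a_j-\langle\nu_j,q\rangle<\xi$ is therefore a $\xi$-test. Lemma 10 completes the proof. ∎

## 5 Conclusion

Exact DPC in fixed dimension takes $O(n\log n+n\rho_{avg}^\theta+n\lambda^{\varphi+\varepsilon})$ time, with no assumption on the data. The first term is optimal for algebraic computation trees. The exponent $\theta$ is optimal relative to Hopcroft's problem, and for even $d\ge4$ the exponent $\varphi$ is optimal relative to offline halfspace emptiness.

The best exponent of $\lambda$ in odd dimensions remains open. Our results concern sequential asymptotic time. The constants in §3.1 and §3.2 are very large, and we make no claim about practical speed, linear space or parallel span.
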